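# Chordal Graphs and Minimal Counting Rules for Identifiability in Generalized Latent Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The rotation of a $K$-factor model is usually fixed by setting some loadings and some factor correlations to zero. The minimal conditions of this kind are known when all factors are uncorrelated and when all correlations are free. We treat every structure in between. A counting rule prescribes the uncorrelated pairs and the number of zero loadings on each factor. It is valid if, subject to a satisfiable local rank condition, it gives uniqueness wherever the zeros are placed. We prove that a valid rule with the minimal number $K^2$ of constraints exists if and only if the graph of permitted correlations is chordal. These rules are exactly the ones given by perfect elimination orderings. For designs with at most one zero per item, we give a necessary and sufficient condition for generic uniqueness, for any graph and any number of zeros. Among such designs, the least sufficient number of constraints is $K^2$ for chordal graphs and $K^2+1$ for all others. Finally, consider any fixed design that determines the rotation up to signs and satisfies the rank condition. Under standard regularity conditions, with $N$ individuals, $J$ items and $\sqrt N/J\to0$, we derive the limit law of the constrained joint maximum likelihood estimator and a chi-squared limit for the likelihood ratio test of the over-identifying constraints.

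## 1 Introduction

Generalized latent factor models explain binary, count and continuous responses through a few latent traits. The data determine only the product of the loading matrix and the factor matrix. Any statement about a particular loading, trait or factor correlation therefore depends on constraints that select one factorization. Since Jöreskog (1969), confirmatory analyses have routinely combined two kinds: an item may be declared not to measure a factor, and two factors may be declared uncorrelated.

Counting the $K$ scale normalizations, at least $K^2$ constraints are needed. Cui and Xu (2026a) describe the minimal conditions in two cases. If all factors are uncorrelated, the columns of the loading matrix must contain $0,1,\dots,K-1$ zeros. If all correlations are free, every column must contain $K-1$ zeros. They develop inference under these conditions and name over-identified designs and goodness-of-fit testing as future work.

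Many models belong to neither case. A two-tier model has correlated primary factors and uncorrelated specific factors (Cai, 2010). A multitrait–multimethod model allows correlation among traits and among methods, but not between the two groups. It is natural to expect that each zero correlation can replace one zero loading, provided the Jacobian keeps full rank. This fails already with three factors and one zero correlation (Example 1). The question is which exchanges are legitimate.

The classical arguments do not answer it. For oblique factors the constraints are linear in the transformation matrix. For orthogonal factors they are linear in each of its columns separately. A general pattern of zero correlations constrains the inverse of that matrix and has neither property.

### 1.1 Overview of Contribution

Let $\Gamma$ be the graph that joins two factors when they are allowed to correlate.

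1. **All valid minimal counting rules.** A rule with $K^2$ constraints is valid exactly when the factors can be ordered so that, for each $r$, the later neighbors of factor $r$ form a clique and
$$\text{number of zeros on factor } r=(r-1)+\text{number of later neighbors of } r.$$
This is Theorem 1. The two known conditions correspond to the empty graph and the complete graph. If $\Gamma$ has a chordless cycle of length at least four, no minimal rule is valid.

2. **Any number of zeros.** For designs with at most one zero per item, Theorem 2 characterizes generic identifiability for every graph and all counts. The criterion takes at most $K$ rank computations, and it is purely combinatorial when the factors form mutually uncorrelated blocks. Within this class, one constraint beyond $K^2$ is necessary and sufficient for every nonchordal graph (Corollary 1).

3. **Inference.** Theorem 3 covers any fixed design that determines the rotation up to signs and satisfies the rank condition, with no restriction on the graph or the placement of zeros. Under the regularity conditions of Section 3, it gives one expansion for loadings, factors and correlations, and a Wilks theorem for the surplus constraints.

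We do not classify individual patterns in which items carry several zeros. Such a pattern can be identifiable although its counts do not form a valid rule (Remark 2). Proposition 1 gives a sufficient condition for these patterns in block models.

### 1.2 Related Work

Conditions for the orthogonal and oblique cases go back to Anderson and Rubin (1956), Dunn (1973) and Algina (1980); see also Peeters (2012). Bekker (1986) studies identification of restricted loading matrices through rank conditions. For uncorrelated shocks in structural autoregressions, Rubio-Ramírez, Waggoner and Zha (2010) show that exact identification requires triangular counts. Bacchiocchi and Kitagawa (2021) add the non-redundancy condition needed for sufficiency.

Partially correlated factors are treated by Fang et al. (2021) for bifactor models and by Cui and Xu (2026b) for general block designs. The latter paper allows any set of orthogonality constraints, but assumes that each block of items has loadings of full column rank on its support. A block with a single zero per item then needs $K-1$ items, which already determine the direction of that loading column. Our question concerns columns with fewer zeros. Chen, Li and Zhang (2020) use a diverging number of zeros. Sturma et al. (2025) give sufficient graphical criteria for linear models with independent factors and unknown noise variances. To our knowledge, chordality has not previously been connected to rotational identifiability.

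Our proofs borrow several ideas. Elimination without fill-in on chordal graphs is classical (Rose, 1970). Jennrich (1978) used reflections to construct equivalent loadings, and reflections and redundant constraints play similar roles in graph rigidity (Hendrickson, 1992). The inference builds on the expansion of the unrestricted estimator in Cui and Xu (2026a), which follows work of Bai and Li (2012) and Wang (2022).

Section 2 states the identifiability results and Section 3 the inference results. Section 4 concludes. All proofs are in the Supplementary Material, which follows the references.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $e_r$ for a coordinate vector. The $r$th columns of $\Phi$, $G$ and $X$ are $\phi_r$, $g_r$ and $x_r$. Submatrices are written $A_{[S,T]}$, and $\|A\|$ is the operator norm. For a vector $d$, put $d(S)=\sum_{r\in S}d_r$. A sign matrix is a diagonal matrix with entries $\pm1$.

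## 2 Model Setup and Identifiability Conditions

### 2.1 Model Setup

The responses $Y_{ij}$, $i\in[N]$, $j\in[J]$, are independent. Each has a known log-likelihood $l_{ij}(\eta_{ij})$, where $\eta_{ij}=\lambda_j^\top f_i$ and $\lambda_j,f_i\in\mathbb R^K$, $K\ge2$. The matrices $\Lambda$ and $F$ have rows $\lambda_j^\top$ and $f_i^\top$ and have full column rank. Put
$$L(\Lambda,F)=\sum_{i,j}l_{ij}(\lambda_j^\top f_i),\qquad \Phi=N^{-1}F^\top F.$$
The factorizations with the same product are $(\Lambda G,FG^{-\top})$ with $G$ invertible. This transformation replaces $\Phi$ by $G^{-1}\Phi G^{-\top}$.

### 2.2 Identifiability Conditions

Let $\Gamma$ be a graph on $[K]$. Write $r\sim s$ for adjacency, and let $\mathcal H$ be the set of nonadjacent pairs of distinct vertices. A *design* consists of $\Gamma$ and sets $\mathcal A_1,\dots,\mathcal A_K\subseteq[J]$. It imposes
$$\Phi_{rr}=1\ \ (r\in[K]),\qquad \Phi_{rs}=0\ \ (\{r,s\}\in\mathcal H),\qquad \lambda_{jr}=0\ \ (j\in\mathcal A_r).\tag{1}$$
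With $a_r=|\mathcal A_r|$, there are $K+|\mathcal H|+\sum_ra_r$ constraints. The pair $(\Gamma,a)$ is the *counting rule* of the design. It is *minimal* if this number is $K^2$.

The items in $\mathcal A=\bigcup_r\mathcal A_r$ are *anchors*. We assume throughout that at least $K$ items are not anchors. A design is *disjoint* if the sets $\mathcal A_r$ are pairwise disjoint.

Let $\Xi$ be the set of pairs $(\Lambda,\Phi)$ satisfying (1), with $\Lambda$ of full column rank and $\Phi$ positive definite. It is an open set in the space of free entries, and "almost every" refers to Lebesgue measure on that space.

**Definition 1.** An invertible matrix $G$ is *admissible* at $(\Lambda,\Phi)\in\Xi$ if $(\Lambda G,G^{-1}\Phi G^{-\top})\in\Xi$. The parameter is *rotationally identifiable* if every admissible matrix is a signed permutation. The design is *generically identifiable* if this holds for almost every parameter.

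Define
$$W_r=\{x\in\mathbb R^K:\lambda_j^\top x=0\text{ for all }j\in\mathcal A_r\},\qquad x\circ y=(x_ry_s+x_sy_r)_{\{r,s\}\in\mathcal H}.$$
Then $e_r\in W_r$ and $e_r\circ\phi_r=0$. Linearizing (1) at $G=I$ gives the local rank condition:

> **RC.** If $x_r\in W_r$ for all $r$ and $\sum_r x_r\circ\phi_r=0$, then $x_r\in\mathbb Re_r$ for all $r$.

For a given design, RC holds either nowhere or on an open set of full measure. It does not exclude distant solutions.

**Example 1.** Let $K=3$, $\mathcal H=\{\{1,2\}\}$ and $a=(2,2,1)$, which is minimal. Let the anchor of factor 3 have loadings $(\alpha,\beta,0)$. The substitution
$$\bar f_{i1}=f_{i1}-u\beta f_{i3},\qquad \bar f_{i2}=f_{i2}+u\alpha f_{i3},\qquad \bar f_{i3}=f_{i3},$$
followed by rescaling, preserves every prescribed zero loading. It keeps the first two factors uncorrelated exactly when
$$u(\alpha\Phi_{13}-\beta\Phi_{23})=u^2\alpha\beta.\tag{2}$$
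In the disjoint design, almost every parameter satisfies RC and also admits a second root of (2). For instance, if $\alpha=\beta=1$ and $(\Phi_{13},\Phi_{23})=(0.6,0)$, the second solution has correlations $(0,0.51)$ to two decimals. The data cannot reveal which of the first two factors is related to the third.

#### 2.2.1 Identifiability under minimal conditions

Given an ordering of the factors, let $\mathcal N_r=\{s>r:s\sim r\}$. The ordering is a *perfect elimination ordering* if every $\mathcal N_r$ is a clique. A graph has such an ordering if and only if it is *chordal*, meaning that every cycle of length at least four has a chord (Fulkerson and Gross, 1965).

> **IC$^{(\Gamma)}$.** After the factors are relabeled, every $\mathcal N_r$ is a clique and $a_r=r-1+|\mathcal N_r|$.

**Theorem 1 (Minimal counting rules).** *For a minimal counting rule $(\Gamma,a)$, the following are equivalent.*

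*(a) IC$^{(\Gamma)}$ holds.*

*(b) The rule is valid. That is, RC holds at some parameter of some design with this rule, and in every design with this rule, every parameter satisfying RC is rotationally identifiable.*

*(c) The disjoint design with this rule is generically identifiable.*

*Under IC$^{(\Gamma)}$, RC holds if and only if all the square matrices*
$$B_r=\big(\,(\Lambda\Phi)_{[\mathcal A_r,[r-1]]},\ \Lambda_{[\mathcal A_r,\mathcal N_r]}\,\big)$$
*are nonsingular, where an empty matrix counts as nonsingular. In that case only sign matrices are admissible. In particular, $\Gamma$ has a valid minimal rule if and only if it is chordal.*

The empty graph gives $a_r=r-1$ and the complete graph gives $a_r=K-1$. These are the counts in Theorems 1 and 2 of Cui and Xu (2026a). In Example 1, moving one zero to obtain $a=(1,2,2)$ produces a valid rule.

**Example 2.** Let $\{1,2\}$ and $\{3,4\}$ be mutually uncorrelated blocks, with free correlation inside each. Up to symmetries of the graph, the valid minimal rules are $(1,1,3,3)$, $(1,2,2,3)$ and $(1,3,2,2)$. The balanced rule $(2,2,2,2)$ is minimal but not valid.

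**Remark 1.** Under IC$^{(\Gamma)}$ and RC, the rotation is found by solving $K$ linear systems. Start from any equivalent pair $(\tilde\Lambda,\tilde\Phi)$. For $r=K,\dots,1$, the column $g_r$ is, up to scale, the unique nonzero vector in
$$\tilde\Phi\,\{g_{r+1},\dots,g_K\}^\perp+\operatorname{span}\{g_s:s\in\mathcal N_r\}$$
that is annihilated by $\tilde\Lambda_{[\mathcal A_r,[K]]}$. This is Lemma 2(iv) in the coordinates of $(\tilde\Lambda,\tilde\Phi)$.

**Remark 2.** Disjointness matters in (c). If the anchor of factor 3 in Example 1 also belongs to $\mathcal A_1$, then $\alpha=0$ and (2) generically has a single root. A special placement can thus rescue counts that do not form a valid rule.

#### 2.2.2 Identifiability under any number of zeros

Define the *deficit* of factor $r$ by $d_r=\max(K-1-a_r,0)$. For $S\subseteq[K]$, let
$$E_S(\Phi)=\operatorname{span}\{x\circ\phi_r:x\in\mathbb R^K,\ r\in S\},\qquad \nu_\Gamma(S)=\max_\Phi\dim E_S(\Phi),$$
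where the maximum is over positive definite $\Phi$ vanishing on $\mathcal H$. Thus $\nu_\Gamma(S)$ is the number of independent conditions that the zero correlations place on the columns of $G$ indexed by $S$.

Call a vertex $t$ *removable* if its neighbors form a clique and $d_t$ equals its number of non-neighbors. Delete removable vertices one at a time until none is left. Removability is assessed in the current graph, and the deficits stay fixed. The remaining induced graph $\Gamma'$ is a *core*. Any order of deletion may be used.

**Theorem 2 (Arbitrary counts).** *A disjoint design with core $\Gamma'$ is generically identifiable if and only if*
$$d(S)<\nu_{\Gamma'}(S)\quad\text{for every nonempty set }S\text{ of vertices of }\Gamma'.\tag{3}$$
*If (3) holds, then at almost every parameter RC holds and only sign matrices are admissible. If (3) fails, identifiability fails on a nonempty open subset of $\Xi$. If $\Gamma$ is a disjoint union of cliques, then $\nu_{\Gamma'}(S)$ is the number of nonadjacent pairs of $\Gamma'$ that meet $S$.*

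The inequalities need not be checked one by one. Draw a correlation matrix for $\Gamma'$ from a distribution with a density, and draw standard normal vectors $x_{sk}$. By Rado's theorem (Section A), with probability one (3) is equivalent to the following: for each core vertex $r$, the vectors $x_{sk}\circ\phi_s$, with $s$ in the core and $1\le k\le d_s+1_{\{s=r\}}$, are linearly independent.

**Corollary 1.** *The least number of constraints in a generically identifiable disjoint design with graph $\Gamma$ is $K^2$ if $\Gamma$ is chordal, and $K^2+1$ otherwise.*

The argument for sufficiency also applies to overlapping patterns. Call an anchor *redundant* if RC holds somewhere in the design obtained by releasing all zeros of that item.

**Proposition 1.** *Suppose that $\Gamma$ is a disjoint union of cliques, the sets $\mathcal A_r$ are distinct, and every anchor is redundant. Then only sign matrices are admissible at almost every parameter.*

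### 2.3 Maximum Likelihood Estimation under Identifiability Conditions

Fix a large constant $D$, and let $\mathcal B$ be the set of $(\Lambda,F)$ with all entries in $[-D,D]$. Let $(\hat\Lambda,\hat F)$ maximize $L$ over $\mathcal B$ subject to (1). Put
$$\hat\Phi=N^{-1}\hat F^\top\hat F,\qquad \mathrm{LR}=2\Big\{\max_{\mathcal B}L-L(\hat\Lambda,\hat F)\Big\}.$$

## 3 Theoretical Results

In this section the design is arbitrary but fixed, and $N,J\to\infty$. Stars denote true values, which satisfy (1). The first three assumptions imply the regularity conditions of Cui and Xu (2026a).

**Assumption 1.** The entries of $\Lambda^*$ and $F^*$ are uniformly bounded, and $D$ is sufficiently large. The anchor rows of $\Lambda^*$ are fixed. The matrices $\Phi^*$ and $J^{-1}\Lambda^{*\top}\Lambda^*$ have positive definite limits $\Phi_\infty$ and $\Sigma_\lambda$, and $\Phi_\infty\Sigma_\lambda$ has distinct eigenvalues.

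**Assumption 2.** Each $l_{ij}$ is three times differentiable with $l_{ij}''<0$. There are constants $b_L,b_U>0$ such that $b_L\le-l_{ij}''\le b_U$ and $|l_{ij}'''|\le b_U$ on $[-KD^2,KD^2]$. The scores $z_{ij}=l_{ij}'(\eta_{ij}^*)$ are uniformly sub-exponential, with mean zero and variance $w_{ij}=-\mathbb E\,l_{ij}''(\eta_{ij}^*)$.

**Assumption 3.** $\sqrt N/J\to0$ and $\log^4\{\max(N,J)\}/\min(N,J)\to0$.

**Assumption 4.** At $(\Lambda^*,\Phi_\infty)$, RC holds and only sign matrices are admissible.

The results of Section 2 give conditions for Assumption 4. Define
$$\Omega_j=\sum_iw_{ij}f_i^*f_i^{*\top},\quad \xi_j=\Omega_j^{-1}\sum_iz_{ij}f_i^*,\qquad \Psi_i=\sum_jw_{ij}\lambda_j^*\lambda_j^{*\top},\quad \zeta_i=\Psi_i^{-1}\sum_jz_{ij}\lambda_j^*.$$
For an anchor $j$, let $C_j$ be the matrix that selects the coordinates of $\lambda_j$ fixed at zero, and set
$$V_j=C_j\Omega_j^{-1}C_j^\top,\qquad \Pi_j=I-\Omega_j^{-1}C_j^\top V_j^{-1}C_j.$$
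For other items, set $\Pi_j=I$. Let $\mathcal X$ be the space of matrices $X$ for which $X\Phi^*+\Phi^*X^\top$ vanishes on the diagonal and on $\mathcal H$. Finally, let $\hat X$ minimize
$$q(X)=\sum_{j\in\mathcal A}\big\|V_j^{-1/2}C_j(\xi_j+X^\top\lambda_j^*)\big\|^2\quad\text{over }X\in\mathcal X.$$

**Theorem 3 (Asymptotic normality and likelihood ratio).** *Under Assumptions 1–4, after a choice of column signs, for fixed $i$ and $j$,*
$$\begin{aligned}
\hat\lambda_j-\lambda_j^*&=\Pi_j(\xi_j+\hat X^\top\lambda_j^*)+o_p(N^{-1/2}),\\
\hat f_i-f_i^*&=\zeta_i-\hat Xf_i^*+o_p(N^{-1/2}+J^{-1/2}),\\
\hat\Phi-\Phi^*&=-\hat X\Phi^*-\Phi^*\hat X^\top+o_p(N^{-1/2}).
\end{aligned}$$
*The matrix $\hat X$ is linear in $(\xi_j)_{j\in\mathcal A}$. Any fixed collection of the vectors $\Omega_j^{1/2}\xi_j$ and $\Psi_i^{1/2}\zeta_i$ converges to independent standard normal vectors. Moreover,*
$$\mathrm{LR}\xrightarrow{d}\chi^2_\kappa,\qquad \kappa=K+|\mathcal H|+\sum_ra_r-K^2,$$
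*where $\chi^2_0$ is the point mass at zero.*

**Remark 3.** Take a basis $X_1,\dots,X_p$ of $\mathcal X$. The coordinates of $\hat X$ have covariance $\mathcal I^{-1}$, where
$$\mathcal I_{kl}=\sum_{j\in\mathcal A}(C_jX_k^\top\lambda_j^*)^\top V_j^{-1}(C_jX_l^\top\lambda_j^*).$$
Since $\Pi_j\Omega_j^{-1}C_j^\top=0$, they are uncorrelated with every $\Pi_j\xi_j$. The leading term of $\hat\lambda_j-\lambda_j^*$ therefore has covariance
$$\Pi_j\Big\{\Omega_j^{-1}+\sum_{k,l}(\mathcal I^{-1})_{kl}X_k^\top\lambda_j^*\lambda_j^{*\top}X_l\Big\}\Pi_j^\top.$$
The sum is the cost of estimating the rotation from the anchors.

## 4 Conclusion

The orthogonal and oblique counting rules are the two extreme members of a family indexed by perfect elimination orderings, and there are no other valid minimal rules. For disjoint designs, the proof finds only two sources of non-uniqueness beyond failure of the rank condition. One is a reflection at a factor that has two mutually uncorrelated neighbors. The other is a cycle of factors, each of which relies on being uncorrelated with the next. A full classification of overlapping patterns remains open, as does an extension of Theorem 3 to a growing number of anchors.

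---

# Supplementary Material

## A Preliminaries

Let $\mathbb S_\Gamma$ be the set of positive definite matrices vanishing on $\mathcal H$. The entries of $X\Phi+\Phi X^\top$ on $\mathcal H$ form the vector $\sum_rx_r\circ\phi_r$. Every symmetric matrix has the form $X\Phi+\Phi X^\top$, so $E_{[K]}(\Phi)=\mathbb R^{\mathcal H}$.

The dimension of $E_S(\Phi)$ is unchanged by rescaling the factors, and it is the rank of a matrix whose entries are polynomial in $\Phi$. Hence almost every correlation matrix in $\mathbb S_\Gamma$ attains $\nu_\Gamma(S)$ for all $S$ and is nonzero on every edge. We call such a matrix *generic*.

A family of subspaces $(W_r)_{r\in T}$, with $e_r\in W_r$ and $\dim W_r=d_r+1$, is *independent at* $\Phi$ if $\sum_{r\in T}W_r\circ\phi_r$ has dimension $d(T)$. Equivalently, the only relations $\sum_{r\in T}x_r\circ\phi_r=0$ with $x_r\in W_r$ have every $x_r\in\mathbb Re_r$. For $T=[K]$, independence gives RC. In a disjoint design every such family comes from some $\Lambda$: let the rows indexed by $\mathcal A_r$ span $W_r^\perp$.

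We use the following form of the theorem of Rado (1942). Subspaces $Z_1,\dots,Z_n$ contain linearly independent vectors $v_k\in Z_k$ if and only if $\dim\sum_{k\in I}Z_k\ge|I|$ for all $I\subseteq[n]$. Apply it to $d_r$ copies of each $E_{\{r\}}(\Phi)$, and let $W_r$ be spanned by $e_r$ and preimages of the chosen vectors. This shows that
$$d(S)\le\nu_\Gamma(S)\text{ for all }S\subseteq T\ \Longrightarrow\ \text{an independent family on }T\text{ exists at every generic }\Phi.\tag{S1}$$

**Lemma 1.** *Consider any design.*

*(i) If RC holds nowhere, then every parameter in some open set of full measure has infinitely many admissible matrices.*

*(ii) If RC holds somewhere, then almost every parameter has finitely many admissible matrices, and $d(S)\le\nu_\Gamma(S)$ for all $S$.*

*Proof.* Let $\tau(\Lambda,\Phi)=\Lambda\Phi\Lambda^\top$ on $\Xi$. Since $\Lambda$ has full column rank, the points of a fiber of $\tau$ correspond bijectively to the admissible matrices.

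Suppose that $(\dot\Lambda,\dot\Phi)$ is in the kernel of the derivative of $\tau$. Multiplying on the left by vectors orthogonal to the columns of $\Lambda$ shows that $\dot\Lambda=\Lambda X$ for some $X$. Then $\dot\Phi=-X\Phi-\Phi X^\top$. The kernel thus corresponds to the matrices $X$ with $x_r\in W_r$ for which $X\Phi+\Phi X^\top$ vanishes on $\mathcal H$ and on the diagonal. Adding a diagonal matrix to $X$ preserves the first two requirements, and exactly one such addition achieves the third. So the derivative is injective exactly when RC holds.

Part (i) follows from the constant rank theorem, applied on the set where the derivative has maximal rank.

For (ii), the set $\Xi_0$ on which RC fails is semialgebraic and has dimension less than $\dim\Xi$. The fibers of $\tau$ restricted to $\Xi\setminus\Xi_0$ are discrete and semialgebraic, hence finite. Semialgebraic maps do not increase dimension, and those with finite fibers preserve it (Bochnak, Coste and Roy, 1998). Therefore $\tau^{-1}(\tau(\Xi_0))$ is a null set, and every fiber outside it is finite. Finally, $\dim W_r\ge d_r+1$, so RC gives $\dim E_S(\Phi)\ge d(S)$. ∎

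Call $1,\dots,m$ an *elimination sequence* if $\mathcal N_r$ is a clique for each $r\le m$. Let $c_r=K-r-|\mathcal N_r|$ be the number of later non-neighbors of $r$. Put
$$P_r=\operatorname{span}(\phi_1,\dots,\phi_r),\qquad U_r=P_{r-1}\oplus\operatorname{span}\{e_s:s\in\mathcal N_r\cup\{r\}\}.$$
The sum is direct because the leading principal minors of $\Phi$ are nonzero. Thus $U_r$ has codimension $c_r$.

**Lemma 2.** *Let $1,\dots,m$ be an elimination sequence, let $\Gamma'$ be the graph induced on the other vertices, and let $\Phi\in\mathbb S_\Gamma$ and $r\le m$.*

*(i) $U_r\circ\phi_r\subseteq E_{[r-1]}$, and $\dim E_{[r]}\le c([r])$.*

*(ii) $\nu_\Gamma([m]\cup S)\le c([m])+\nu_{\Gamma'}(S)$ for every set $S$ of vertices of $\Gamma'$.*

*(iii) If $G^{-1}\Phi G^{-\top}\in\mathbb S_\Gamma$ and $g_s\in\mathbb Re_s$ for all $s>r$, then $g_r\in U_r$.*

*(iv) If RC holds and $d_k=c_k$ for all $k\le m$, then $U_r\cap W_r=\mathbb Re_r$.*

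*Proof.* Let $\Phi^{(r)}$ be the Schur complement of the leading $r\times r$ block, padded with zeros. By induction it vanishes on $\mathcal H$, because step $r$ of the elimination changes a remaining entry $(s,t)$ only when $s,t\in\mathcal N_r$. Let $\psi_r$ be column $r$ of $\Phi^{(r-1)}$. It is supported on the clique $\mathcal N_r\cup\{r\}$, its $r$th entry is positive, and $\phi_r-\psi_r\in P_{r-1}$. Hence
$$U_r=P_r+\operatorname{span}\{e_s:s\in\mathcal N_r\}.\tag{S2}$$

(i) The product $\circ$ is symmetric, so any product with one factor in $P_{r-1}$ lies in $E_{[r-1]}$. For $s\in\mathcal N_r\cup\{r\}$ we have $e_s\circ\psi_r=0$, and therefore $e_s\circ\phi_r\in E_{[r-1]}$. This proves the inclusion, which gives $\dim E_{[r]}\le\dim E_{[r-1]}+c_r$.

(ii) Modulo $P_m$, every vector is congruent to one supported outside $[m]$, and $\phi_s$ is congruent to column $s$ of $\Phi^{(m)}$. So $E_{[m]\cup S}(\Phi)$ is the sum of $E_{[m]}(\Phi)$ and the space $E_S$ formed from $\Gamma'$ and $\Phi^{(m)}$. Now use (i).

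(iii) Put $\bar\Phi=G^{-1}\Phi G^{-\top}$. For $k\le r$, the vector $G^{-\top}e_k$ is orthogonal to every $g_s$ with $s>r$, so it is supported on $[r]$. Hence $G\bar\phi_k=\Phi G^{-\top}e_k\in P_r$. By (S2) for $\bar\Phi$, the vector $e_r$ is a combination of $\bar\phi_1,\dots,\bar\phi_r$ and the $e_s$ with $s\in\mathcal N_r$. Apply $G$ and use (S2) for $\Phi$.

(iv) By RC, $\sum_{k<r}W_k\circ\phi_k$ has dimension at least $c([r-1])$. By (i), it equals $E_{[r-1]}$. If $x\in U_r\cap W_r$, then $x\circ\phi_r$ lies in this sum, and RC forces $x\in\mathbb Re_r$. ∎

**Lemma 3.** *Let $1,\dots,m$ be an elimination sequence with $d_r=c_r$ for $r\le m$. A family $(W_r)_{r\in T}$ that is independent for $\Gamma'$ at $\Phi'$ extends to a family on $[m]\cup T$ that is independent for $\Gamma$ at $\operatorname{diag}(I_m,\Phi')$.*

*Proof.* Pad the given vectors with zeros. For $r\le m$, let $W_r$ be spanned by $e_r$ and the $e_s$ with $s>r$ and $s\not\sim r$. Then $W_r\circ\phi_r$ is the coordinate subspace of the pairs in $\mathcal H$ with smaller element $r$. These sets of pairs are disjoint, and the spaces for $r\in T$ involve only pairs outside $[m]$. ∎

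**Lemma 4.** *In any design, almost every parameter has the following property. If $j$ is a redundant anchor and $j\in\mathcal A_r\setminus\mathcal A_s$, then $G_{sr}=0$ for every admissible $G$.*

*Proof.* Release the zeros of item $j$. The admissible set of the released design does not depend on $\lambda_j$. By Lemma 1(ii), it is finite for almost every value of the other parameters. For each member $G$ with $G_{sr}\ne0$, the equation $\lambda_j^\top g_r=0$ is a nontrivial linear condition on the free entries of $\lambda_j$. Fubini's theorem finishes the proof. ∎

The next lemma turns a symmetry at one parameter into non-uniqueness on an open set.

**Lemma 5.** *Consider a disjoint design and a correlation matrix $\Phi_0\in\mathbb S_\Gamma$. Let $(W_r)_{r\in T}$ be independent at $\Phi_0$, with $d(T)\ge\nu_\Gamma(T)$. Suppose that a nondiagonal matrix $Q$ satisfies*
$$Q\Phi_0Q^\top=\Phi_0,\qquad Qe_r\in W_r\ \ (r\in T),\qquad Qe_r=e_r\ \ (r\notin T).$$
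*Then every parameter in some nonempty open subset of $\Xi$ has a nondiagonal admissible matrix.*

*Proof.* **Step 1: the solution $G=I$ is stable.** Write $\Phi_G=G^{-1}\Phi_0G^{-\top}$ and $\mathcal M=\{G:\Phi_G\in\mathbb S_\Gamma\}$. In the direction $GX$, the defining equations of $\mathcal M$ have derivative $-\sum_rx_r\circ(\Phi_Ge_r)$. This derivative is onto, so $\mathcal M$ is a manifold.

Let $\pi(G)=(g_r)_{r\notin T}$ on $\mathcal M$. The kernel of the derivative of $\pi$ has dimension $K|T|-\dim E_T(\Phi_G)$. By hypothesis, $\dim E_T(\Phi_0)=d(T)=\nu_\Gamma(T)$. This is the maximal value, so it persists near $G=I$. The constant rank theorem gives a chart $G(y,z)$ of $\mathcal M$, with $G(0,0)=I$, in which $\pi$ depends only on $y$ and $\dim z=K|T|-d(T)$.

Choose $\Lambda_0$ realizing the subspaces $W_r$, $r\in T$. For each such $r$, choose $\mathcal A_r'\subseteq\mathcal A_r$ indexing rows that form a basis of $W_r^\perp$. For a matrix $\Lambda'$ near $\Lambda_0$, consider
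$$\lambda_j'^\top g_r(y,z)=0\qquad(j\in\mathcal A_r',\ r\in T).\tag{S3}$$
These are $(K-1)|T|-d(T)$ equations. By independence, their derivative in $z$ at $(y,z,\Lambda')=(0,0,\Lambda_0)$ has a kernel of dimension $|T|$. It is therefore onto. By the implicit function theorem, (S3) has a solution $z$ that tends to $0$ as $(y,\Lambda')\to(0,\Lambda_0)$.

**Step 2: perturb the other solution.** The pair $(\Lambda_0Q,\Phi_0)$ belongs to $\Xi$. Let $(\Lambda,\Phi)\in\Xi$ tend to it, and put
$$M_0=\Phi_0^{1/2}\Phi^{-1/2},\qquad M=QM_0,\qquad \Lambda'=\Lambda M^{-1}.$$
Then $\Phi_{M_0}=\Phi_M=\Phi$, while $M_0\to I$ and $\Lambda'\to\Lambda_0$.

Use the inner product with matrix $\Phi_0^{-1}$, for which $Q$ is an isometry. The tuples $\pi(M_0)$ and $\pi(M)$ have the same Gram matrix, and both tend to $(e_r)_{r\notin T}$. Append $(e_r)_{r\in T}$ to each tuple and apply the Gram–Schmidt procedure. The isometry $O$ between the resulting bases tends to $I$ and carries $\pi(M_0)$ to $\pi(M)$. Since $\Phi_{OM_0}=\Phi$, the matrix $OM_0$ lies in $\mathcal M$, and its chart coordinate $y$ tends to $0$.

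Solve (S3) for this $y$ and $\Lambda'$, and put $G=M^{-1}G(y,z)$. Then $G^{-1}\Phi G^{-\top}=\Phi_{G(y,z)}\in\mathbb S_\Gamma$. For $r\notin T$ we have $g_r=e_r$. For $r\in T$ we have $\lambda_j^\top g_r=0$ for all $j\in\mathcal A_r'$. If $\mathcal A_r'\ne\mathcal A_r$, then $d_r=0$ and the $K-1$ selected rows of $\Lambda$ span $e_r^\perp$, so the equation holds for all $j\in\mathcal A_r$.

After its columns are rescaled, $G$ is therefore admissible. It is nondiagonal for all $(\Lambda,\Phi)$ close enough to $(\Lambda_0Q,\Phi_0)$, because $G\to Q^{-1}$. ∎

## B Proofs of Identifiability

### B.1 Proof of Theorem 2

Label the deleted vertices $1,\dots,m$ in order of deletion. They form an elimination sequence with $d_r=c_r$. Write $\nu'=\nu_{\Gamma'}$, and let $h(S)$ be the number of nonadjacent pairs of $\Gamma'$ that meet $S$. A vertex is *simplicial* if its neighbors form a clique.

If every vertex of $S$ is simplicial in $\Gamma'$, then any ordering of $S$ is an elimination sequence of $\Gamma'$. Lemma 2(i) gives $\nu'(S)\le h(S)$, and the identity matrix attains this bound. Thus
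$$\nu'(S)=h(S)\quad\text{when every vertex of }S\text{ is simplicial in }\Gamma'.\tag{S4}$$
This proves the last assertion of the theorem.

**Sufficiency.** Assume (3). By (S1) for $\Gamma'$ and Lemma 3, RC holds somewhere, and hence almost everywhere.

Let $r$ be a core vertex. Since $d_r<\nu'(\{r\})\le K-1$, the set $\mathcal A_r$ is nonempty. Releasing one of its items raises $d_r$ by at most one and changes no other deficit. The inequalities $d(S)\le\nu'(S)$ then still hold. By (S1) and Lemma 3, this item is redundant.

The item belongs to no other $\mathcal A_s$. So Lemma 4 shows that, at almost every parameter, every admissible $G$ has $g_r\in\mathbb Re_r$ for all $r>m$. For $r=m,\dots,1$ in turn, parts (iii) and (iv) of Lemma 2 give $g_r\in U_r\cap W_r=\mathbb Re_r$. Thus $G$ is diagonal, and the unit variances make it a sign matrix.

**Necessity.** Assume that (3) fails. By Lemma 1(i), we may suppose that RC holds somewhere. Lemmas 1(ii) and 2(ii) then give $d(S)\le\nu'(S)$ for all sets $S$ in the core. Choose a nonempty set $T$, minimal under inclusion, for which equality holds. Then
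$$d(T)=\nu'(T),\qquad d(S)\le\nu'(S)-1\quad(\varnothing\ne S\subsetneq T).\tag{S5}$$
By Lemma 2(ii), the set $T^+=[m]\cup T$ satisfies $d(T^+)\ge\nu_\Gamma(T^+)$. We construct the remaining data of Lemma 5 for $T^+$.

*Case 1: some $t\in T$ is not simplicial in $\Gamma'$.* Take a generic $\Phi'$ for $\Gamma'$. The vertex $t$ has two nonadjacent neighbors, so $v=\phi_t'\circ\phi_t'$ is a nonzero element of $E_{\{t\}}(\Phi')$.

We have $d_t\ge1$. If $T=\{t\}$, this follows from $d_t=\nu'(\{t\})$. Otherwise it follows from $d(T)\ge\nu'(T\setminus\{t\})>d(T\setminus\{t\})$.

Work modulo $\mathbb Rv$. Take $d_t-1$ copies of the image of $E_{\{t\}}$, and $d_r$ copies of the image of $E_{\{r\}}$ for every other $r\in T$. For nonempty $S\subseteq T$, (S5) gives
$$d(S)-1_{\{t\in S\}}\le\nu'(S)-1\le\dim\{(E_S+\mathbb Rv)/\mathbb Rv\}.$$
Rado's theorem provides independent representatives. Adding $v$, with preimage $\phi_t'$, gives an independent family on $T$ with $\phi_t'\in W_t$.

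Extend this family to $T^+$ by Lemma 3. Let $\Phi_0=\operatorname{diag}(I_m,\Phi')$, with $t$th column $\phi_t$, and put
$$Q=I-2\phi_te_t^\top.$$
Since $(\Phi_0)_{tt}=1$, direct multiplication gives $Q\Phi_0Q^\top=\Phi_0$. The matrix $Q$ is nondiagonal, fixes $e_r$ for $r\ne t$, and sends $e_t$ to $e_t-2\phi_t\in W_t$.

*Case 2: every vertex of $T$ is simplicial in $\Gamma'$.* By (S4), $\nu'=h$ on subsets of $T$. If $T$ were a single vertex, that vertex would be removable. So $|T|\ge2$.

By (S5) and Hall's marriage theorem, each nonadjacent pair of $\Gamma'$ that meets $T$ can be assigned to one of its members in $T$, with $r$ receiving exactly $d_r$ pairs. Write $r\to s$ if $\{r,s\}$ is assigned to $r$. The subspaces
$$W_r=\operatorname{span}\big(\{e_r\}\cup\{e_s:r\to s\}\big),\qquad r\in T,$$
are independent at the identity matrix. Extend them to $T^+$ by Lemma 3, with $\Phi_0=I$.

Each $s\in T$ satisfies $d_s<h(\{s\})$, so there is some $r\in T$ with $r\to s$. Following arrows backward produces a directed cycle in $T$. Let $Q$ be the permutation matrix that sends $e_r$ to $e_s$ for each arrow $r\to s$ of this cycle and fixes the other coordinate vectors. It meets the requirements of Lemma 5.

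*Excluding permutations.* In both cases Lemma 5 gives a nonempty open set of parameters that have a nondiagonal admissible matrix. Shrink this set so that no free loading vanishes. Suppose that such a matrix were a signed permutation. If $g_r=\pm e_s$ with $s\ne r$, then $\mathcal A_r\subseteq\mathcal A_s$, and disjointness forces $\mathcal A_r=\varnothing$. At least two indices are moved, so two factors $r\ne s$ have no anchors. Then $x_r=\phi_s$ and $x_s=-\phi_r$ violate RC at every parameter, a contradiction. Identifiability therefore fails throughout the open set. ∎

### B.2 Proof of Theorem 1

*(a) implies (b).* Under IC$^{(\Gamma)}$, the sequence $1,\dots,K$ is an elimination sequence with $d_r=c_r$. Lemma 3 shows that RC holds at some parameter of the disjoint design. In any design with this rule, assume RC and let $G$ be admissible. Parts (iii) and (iv) of Lemma 2 give $g_r\in\mathbb Re_r$ for $r=K,\dots,1$ in turn. So $G$ is a sign matrix.

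*(b) implies (c).* Take a parameter that satisfies RC in some design with the rule. For each $r$, make a separate copy of the rows indexed by $\mathcal A_r$. This gives a parameter of the disjoint design with the same $\Phi$ and the same subspaces $W_r$. Hence RC holds almost everywhere in the disjoint design, and (b) applies.

*(c) implies (a).* Minimality gives $d([K])\ge\sum_r(K-1-a_r)=|\mathcal H|$. Deleting a removable vertex $t$ deletes exactly $d_t$ pairs from $\mathcal H$. The total deficit of a core is thus at least its number of nonadjacent pairs. A nonempty core would violate (3), so by Theorem 2 the core is empty. Then $d([K])=|\mathcal H|$, which forces $d_r=K-1-a_r$ for all $r$. In the order of deletion $d_r=c_r$, and this is IC$^{(\Gamma)}$.

*The rank criterion.* Assume IC$^{(\Gamma)}$. By the definition of $U_r$, the matrix $B_r$ is nonsingular exactly when $U_r\cap W_r=\mathbb Re_r$. RC implies this by Lemma 2(iv).

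Conversely, suppose that every $B_r$ is nonsingular. Then $\dim W_r=d_r+1$ and $U_r+W_r=\mathbb R^K$. By Lemma 2(i), $E_{[r]}=E_{[r-1]}+W_r\circ\phi_r$. Hence $\sum_rW_r\circ\phi_r=\mathbb R^{\mathcal H}$, which has dimension $d([K])$. The family is independent, so RC holds. ∎

### B.3 Proof of Corollary 1

By Lemma 1, generic identifiability requires $d([K])\le|\mathcal H|$, and hence at least $K^2$ constraints. By Theorem 1, a disjoint design attains this bound exactly when $\Gamma$ is chordal. It remains to construct a design with $K^2+1$ constraints when $\mathcal H\ne\varnothing$.

Label the vertices so that $\{1,2\}\in\mathcal H$. Fix a generic $\Phi$ and write $\nu=\nu_\Gamma$. We claim that $E_{\{r\}}\cap E_{[r-1]}\ne\{0\}$ for every $r\ge2$.

- For $r=2$, the vector $\phi_2\circ\phi_1$ has entry $1$ at $\{1,2\}$.
- For $r>2$ with $r\not\sim2$, the vector $\phi_r\circ\phi_2$ has entry $1$ at $\{2,r\}$.
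- For $r>2$ with $r\sim2$, the vector $\phi_r\circ\phi_1$ has entry $\Phi_{2r}\ne0$ at $\{1,2\}$.

Each of these vectors lies in the required intersection. Now set
$$d_1=\nu(\{1\})-1,\qquad d_r=\nu([r])-\nu([r-1])\quad(r\ge2),\qquad a_r=K-1-d_r.$$
By the claim, $0\le d_r<\nu(\{r\})\le K-1$ for every $r$.

Let $S$ be nonempty with least element $r$. For every other $s\in S$ we have $d_s\le\nu(S\cap[s])-\nu(S\cap[s-1])$, because adding $E_{\{s\}}$ to a smaller space gains at least as many dimensions. Summing gives
$$d(S)\le d_r+\nu(S)-\nu(\{r\})<\nu(S).$$
A removable vertex $t$ would have $d_t\ge\nu(\{t\})$ by Lemma 2(i). So the core is $\Gamma$, and (3) holds. Since $d([K])=|\mathcal H|-1$, the design has $K^2+1$ constraints. ∎

### B.4 Proof of Proposition 1

Order the factors by nondecreasing $a_r$. By Lemma 4, at almost every parameter, an admissible $G$ can have $G_{sr}\ne0$ only if $\mathcal A_r\subseteq\mathcal A_s$. The sets are distinct, so $G$ is lower triangular.

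There is at least one anchor, and it is redundant, so RC holds somewhere in the design itself. If $s\sim r$ and $\mathcal A_r\subseteq\mathcal A_s$, then $e_s\in W_r$ and $e_s\circ\phi_r=0$ at every parameter, which contradicts RC. Hence $G_{sr}=0$ whenever $s\sim r$.

Every ordering of a disjoint union of cliques is an elimination sequence. Suppose that $g_s\in\mathbb Re_s$ for all $s>r$. By Lemma 2(iii), $g_r\in U_r$. Its first $r-1$ coordinates vanish, so its component in $P_{r-1}$ is zero. Its coordinates in $\mathcal N_r$ also vanish. Thus $g_r\in\mathbb Re_r$, and downward induction shows that $G$ is a sign matrix. ∎

## C Proof of Theorem 3

We use the following result of Cui and Xu (2026a; see their Theorems 3–6 and Sections H.2 and I.1 of their supplement). Take the joint maximum likelihood estimator under the normalization that $\Phi=I$ and $\Lambda^\top\Lambda$ is diagonal, and align its columns with the correspondingly normalized truth. Apply the deterministic transformation that carries the normalized truth to $(\Lambda^*,F^*)$. Call the result $(\tilde\Lambda,\tilde F)$, so that $N^{-1}\tilde F^\top\tilde F=\Phi^*$ exactly.

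**Lemma 6 (Cui and Xu).** *Under Assumptions 1–3, the gradient of $L$ vanishes at $(\tilde\Lambda,\tilde F)$ with probability tending to one. The largest entrywise error of $(\tilde\Lambda,\tilde F)$ is $o_p(1)$. For fixed $i$ and $j$,*
$$\tilde\lambda_j-\lambda_j^*=\xi_j+O_p(N^{-1}+J^{-1}),\qquad \tilde f_i-f_i^*=\zeta_i+O_p(N^{-1}+J^{-1}).$$

Their expansions use the observed information. Replacing it by its expectation changes only the remainders. The joint normal limit of the $\Omega_j^{1/2}\xi_j$ and $\Psi_i^{1/2}\zeta_i$ follows from Lyapunov's theorem, since a row and a column of the data share only one observation. The statements below hold with probability tending to one.

**Step 1: a global quadratic expansion.** Write $\Theta=\Lambda F^\top$ and $\tilde\Theta=\tilde\Lambda\tilde F^\top$. Let $Z^*$ and $\tilde Z$ be the $J\times N$ score matrices at $\Theta^*$ and $\tilde\Theta$. Independence and bounded fourth moments give
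$$\mathbb E\|Z^*\|^4\le\mathbb E\operatorname{tr}\{(Z^*Z^{*\top})^2\}=O\{NJ(N+J)\}.$$
Hence $\|\tilde Z\|\le\|Z^*\|+b_U\|\tilde\Theta-\Theta^*\|_F=o_p(\sqrt{NJ})$. The $K$th singular value $\sigma$ of $\tilde\Theta$ is of order $\sqrt{NJ}$.

In singular bases, write $\tilde\Theta=\operatorname{diag}(\Sigma,0)$. The vanishing gradient means that only the $(2,2)$ block of $\tilde Z$ can be nonzero. For $(\Lambda,F)\in\mathcal B$, put $\Delta=\Theta-\tilde\Theta$. Its block $\Delta_{22}$ has rank at most $K$, and
$$\|\Delta_{22}\|\le2\|\Delta\|^2/\sigma.$$
This is a standard curvature bound (compare Wei et al., 2016). It is immediate if $\|\Delta\|>\sigma/2$. Otherwise it follows from $\Delta_{22}=\Delta_{21}(\Sigma+\Delta_{11})^{-1}\Delta_{12}$, which holds because $\Theta$ has rank at most $K$.

Therefore $|\langle\tilde Z,\Delta\rangle|\le K\|\tilde Z\|\,\|\Delta_{22}\|=o_p(1)\|\Delta\|_F^2$. Taylor's theorem gives, uniformly over $\mathcal B$,
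$$2\{L(\tilde\Lambda,\tilde F)-L(\Lambda,F)\}=\{1+o_p(1)\}\sum_{i,j}\bar w_{ij}\Delta_{ji}^2,\tag{S6}$$
where $\bar w_{ij}\in[b_L,b_U]$ is the value of $-l_{ij}''$ at an intermediate point. In particular, $(\tilde\Lambda,\tilde F)$ maximizes $L$ over $\mathcal B$.

**Step 2: localization.** Replace the anchor rows of $\tilde\Lambda$ by their true values and keep $\tilde F$. This pair satisfies (1) and has $\|\Delta\|_F=O_p(1)$. By (S6), the matrix $\hat\Delta=\hat\Lambda\hat F^\top-\tilde\Theta$ also has Frobenius norm $O_p(1)$. The $K$th singular value of $\hat\Lambda\hat F^\top$ is thus of order $\sqrt{NJ}$. Since all entries are bounded, the singular values of $\hat\Lambda$ and $\hat F$ are of orders $\sqrt J$ and $\sqrt N$.

Write $\hat F=\tilde FA^\top+R$ with $\tilde F^\top R=0$, and put $\delta_j=A^\top\hat\lambda_j-\tilde\lambda_j$. Row $j$ of $\hat\Delta$, written as a column, is the orthogonal sum
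$$\tilde F\delta_j+R\hat\lambda_j.\tag{S7}$$
It follows that
$$\sum_j\|\delta_j\|^2=O_p(N^{-1}),\qquad \|R\|_F=O_p(J^{-1/2}),\qquad \hat\Phi=A\Phi^*A^\top+O_p\{(NJ)^{-1}\}.$$
So $A$ and $G=A^{-1}$ are bounded. Moreover, $C_jG^\top\lambda_j^*=O_p(N^{-1/2})$ for every anchor. The entries of $G^{-1}\Phi^*G^{-\top}-I$ on the diagonal and on $\mathcal H$ are $O_p\{(NJ)^{-1}\}$.

By compactness and Assumption 4, the distance from $G$ to the set of sign matrices tends to zero in probability. Choose the column signs so that $G\to I$. By RC, the derivative of these equations at $I$ is injective, uniformly for large $N$. Hence $G-I=O_p(N^{-1/2})$. The derivative of the correlation equations alone is onto, with kernel $\mathcal X$. Linearizing them gives
$$G=I+X_0+O_p(N^{-1})\quad\text{for some }X_0\in\mathcal X\text{ with }X_0=O_p(N^{-1/2}).$$

**Step 3: matching bounds for LR.** Put $u_j=\hat\lambda_j-\lambda_j^*$ and $v_j=\xi_j+X_0^\top\lambda_j^*$. For fixed $j$, Lemma 6 and $\sqrt N/J\to0$ give
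$$\delta_j=u_j-v_j+o_p(N^{-1/2}).\tag{S8}$$
For an anchor $j$, the entries of (S7) are uniformly $o_p(1)$, and $\|R\hat\lambda_j\|=o_p(1)$. By the bound on $l_{ij}'''$ and the law of large numbers, row $j$ contributes $\delta_j^\top\Omega_j\delta_j+o_p(1)$ to (S6).

The matrix $\Pi_j$ is the $\Omega_j$-orthogonal projection onto $\ker C_j$, and $u_j\in\ker C_j$. Thus
$$\|\Omega_j^{1/2}(u_j-v_j)\|^2=\|\Omega_j^{1/2}(u_j-\Pi_jv_j)\|^2+\|V_j^{-1/2}C_jv_j\|^2.$$
Writing $\hat\Delta_0$ for the non-anchor rows of $\hat\Delta$, we obtain
$$\mathrm{LR}\ge q(X_0)+\sum_{j\in\mathcal A}\|\Omega_j^{1/2}(u_j-\Pi_jv_j)\|^2+b_L\|\hat\Delta_0\|_F^2+o_p(1).\tag{S9}$$
By RC, the quadratic part of $q$ is at least $cN\|X\|_F^2$ on $\mathcal X$, for some $c>0$. So $\hat X$ is unique, is linear in the $\xi_j$, and is $O_p(N^{-1/2})$. Also
$$q(X_0)\ge q(\hat X)+cN\|X_0-\hat X\|_F^2.\tag{S10}$$

For an upper bound, define
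$$\Phi_1=\Phi^*-\hat X\Phi^*-\Phi^*\hat X^\top,\qquad \Phi_2=(I+\hat X)^{-1}\Phi^*(I+\hat X)^{-\top},\qquad G_1=(I+\hat X)\Phi_2^{1/2}\Phi_1^{-1/2}.$$
Then $G_1=I+\hat X+O_p(N^{-1})$, and $G_1^{-1}\Phi^*G_1^{-\top}=\Phi_1$ satisfies the correlation constraints exactly. Take $(\tilde\Lambda G_1,\tilde FG_1^{-\top})$ and replace each anchor row by $\lambda_j^*+\Pi_j(\xi_j+\hat X^\top\lambda_j^*)$. The resulting pair lies in $\mathcal B$ and satisfies (1). Its matrix $\Delta$ vanishes outside the anchor rows. The same calculation as above gives
$$\mathrm{LR}\le q(\hat X)+o_p(1).\tag{S11}$$

**Step 4: conclusion.** Together, (S9)–(S11) yield
$$\mathrm{LR}=q(\hat X)+o_p(1),\qquad X_0=\hat X+o_p(N^{-1/2}),\qquad \|\hat\Delta_0\|_F=o_p(1),$$
and $u_j=\Pi_jv_j+o_p(N^{-1/2})$ for every anchor. This proves the expansion for the anchor loadings.

By (S7), $\delta_j=o_p(N^{-1/2})$ for every other item, so (S8) gives the expansion for those loadings. Deleting finitely many rows leaves the singular values of $\hat\Lambda$ of order $\sqrt J$. Hence (S7) also gives $\|R\|_F=o_p(J^{-1/2})$. The expansions for $\hat f_i$ and $\hat\Phi$ now follow from $\hat F=\tilde FA^\top+R$, Lemma 6, and $A=I-\hat X+o_p(N^{-1/2})$.

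Finally, $q(\hat X)$ is the squared distance from the vector $(V_j^{-1/2}C_j\xi_j)_{j\in\mathcal A}$ to a deterministic subspace. The vector has $\sum_ra_r$ coordinates and is asymptotically standard normal. By RC, the subspace has dimension $\dim\mathcal X=K(K-1)-|\mathcal H|$. Every subsequence has a further subsequence along which the projection onto this subspace converges, and along it $q(\hat X)\xrightarrow{d}\chi^2_\kappa$. Hence $\mathrm{LR}\xrightarrow{d}\chi^2_\kappa$. ∎
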